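# When Topology Invariant Stability Certificates for DC Microgrids Survive Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play certificates for DC microgrids use averaged converter models, but the classical theorems behind those models treat one circuit at a time. This paper asks whether one switching frequency can be high enough for all topologies and sizes. We consider pulse-width modulated converters of any order that have one switching function and are stable on an ideal supply. They are connected through lumped linear grids, and the averaged models have a common stability margin. Stability refers to motions with small ripple.

If no converter switches its own port, the averaged conclusion holds uniformly, even for unsynchronized clocks of comparable periods. If a regulated converter chops its port current, as a buck load does, more is needed. A bound $1/m(\omega)$ on the network impedance, with $m$ nondecreasing and of at most linear growth, then suffices if and only if $\int^\infty d\omega/(\omega m(\omega))<\infty$. With RL lines of a common time constant and ideal capacitors, a chopping converter defeats the certificate at every sufficiently high switching frequency. In that model, the worst network of $N$ converters needs a capacitance of order $\log N$ per converter.

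## I. Introduction

An open DC microgrid should accept new equipment without a new system study. Chevalier *et al.* [1] proposed a test for this purpose: at each frequency, and along a homotopy in the controller gains, one rotation must bring all component admittances into the right half plane. Away from voltage collapse, the test certifies networks of any topology and size. It was checked against switch-level simulations of buck converters, and validation on hardware was left open.

The test belongs to a line of work that begins with Middlebrook's impedance criterion [2]. This work includes capacitance rules for constant power loads [3], line-independent controllers [4], conditions beyond passivity [5], and recent certificates based on passivity indices [6] and matrix multipliers [7]. All of these use time-invariant models, from which the switching has been removed.

Averaging theory [8], [9] justifies this step when the switching frequency exceeds a threshold that depends on the circuit. That is not enough for a plug-and-play standard, because the manufacturer chooses the frequency before the user chooses the circuit. Multi-frequency models [10], [11] show that the concern is real. They reveal beat oscillations in DC nanogrids [12] and sideband instabilities in paralleled inverters [13] and railway rectifiers [14]. These studies concern particular systems. To our knowledge, no earlier result determines when averaging is valid over all the networks that a certificate admits.

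The contributions are listed below. They concern the converters of Section II, uniformly certified averaged models, and the local stability of small-ripple motions.

1. We prove a switch-level stability theorem whose constants do not depend on topology, size or clock phases. It needs one extra condition, on a sum over switching harmonics. For converters that do not switch their port, it needs none (Theorem 1).
2. For chopping converters, we determine exactly which monotone impedance bounds, decaying no faster than $1/\omega$, make averaging uniformly valid. In particular, Middlebrook's criterion does not imply switch-level stability, whatever its margin (Theorem 2).
3. For the RL lines and ideal capacitors of [1], and libraries made of these two kinds of converter, the certificate survives switching if and only if no converter chops (Theorem 3). Otherwise, size invariance is replaced by a logarithmic law that is sharp up to constants (Theorem 4).

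Section II states the model and the problem. Section III derives the switch-level certificates, and Section IV treats RL microgrids. Sections V–VII give design consequences, limitations and conclusions.

## II. Technical Background

### A. Converter Model

A converter has port voltage $v$, draws current $w$, and obeys

$$\dot x=A_qx+b_qv+e_q,\qquad w=c_q^\top x,\qquad q\in\{0,1\}.\tag{1}$$

The state $x$ includes the power stage, load, sensors and controller. We write $A_q=A_0+qA_\Delta$, and likewise for $b,c,e$. The operating point $(x^*,V,D)$ satisfies $A_Dx^*+b_DV+e_D=0$ and $0<D<1$. Converter $n$ has a clock of period $T_n$ and phase $\theta_n$, and uses trailing-edge modulation:

$$q=1\iff \operatorname{frac}(t/T_n-\theta_n)<d(x),\qquad d(x)=D+\kappa^\top(x-x^*).\tag{2}$$

The *averaged model* replaces $q$ by $d(x)$. Define

$$\beta=A_\Delta x^*+b_\Delta V+e_\Delta,\quad I=c_\Delta^\top x^*,\quad \bar A=A_D+\beta\kappa^\top,\quad \bar c=c_D+I\kappa,$$

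$$Y_c(s)=\bar c^\top(s-\bar A)^{-1}b_D,\qquad H(s)=\kappa^\top(s-\bar A)^{-1}b_\Delta .$$

Here $Y_c$ is the averaged admittance and $I$ is the jump of the port current. The function $H$ is the response of the duty ratio to the switched port voltage.

**Assumption 1.** The converters belong to a *library*, meaning a compact set of such data with bounded state dimension, in which every $\bar A$ is Hurwitz. The periods in a network lie in $[T/\Lambda,T]$ for a fixed $\Lambda\ge1$.

**Definition 1.** A converter is **buffered** if $b_\Delta=c_\Delta=0$. It is **chopping** if $I\ne0$ and $H\not\equiv0$.

A boost load is buffered, as is a converter behind an LC filter whose inductor faces the bus. Now consider a buck converter with a resistive load and integral control of its output voltage, as in [1]. Its $I$ is the inductor current. A constant voltage added in series with the inductor is cancelled by the duty ratio, so $H(0)=-1/V$. This converter is therefore chopping.

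The function $H$ is stable and strictly proper, and $\operatorname{Im}H(j\omega)$ is odd. For a chopping converter we may thus fix a real $\omega_0\ne0$ with

$$I\operatorname{Im}H(j\omega_0)=-\gamma,\qquad \gamma=\max_\omega|I\operatorname{Im}H(j\omega)|>0.\tag{3}$$

### B. Network Model

A *grid* is a finite-dimensional linear time-invariant circuit with constant sources and $N$ ports, whose port voltages are determined by its state. Bus capacitors belong to the grid. A *microgrid* is a grid with a converter at each port, such that the averaged model has an equilibrium with every converter at its operating point.

Let $\mathbf Z(s)$ be the transfer matrix from injected port currents to port voltages in the linearized averaged microgrid.

**Definition 2.** A microgrid is **$\Gamma$-certified** if its linearized averaged model is exponentially stable and $\sup_\omega\|\mathbf Z(j\omega)\|\le\Gamma$.

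Suppose that every bus carries a converter and a capacitor, with total admittance $Y_n=C_ns+Y_{c,n}$, and that lines join the buses to each other and to ideal sources. Then $\mathbf Z=\mathbf Y^{-1}$, where $\mathbf Y$ is the nodal admittance matrix. The rotation of [1] gives

$$\left.\begin{array}{l}\operatorname{Re}\{e^{j\phi}Y_{\rm line}(j\omega)\}\ge0\ \text{ for all lines}\\ \operatorname{Re}\{e^{j\phi}Y_n(j\omega)\}\ge m>0\ \text{ for all buses}\end{array}\right\}\ \Longrightarrow\ \|\mathbf Z(j\omega)\|\le\frac1m,\tag{4}$$

because the Hermitian part of $e^{j\phi}\mathbf Y$ is then at least $m$.

### C. Switch-Level Stability

A *motion* is a solution of the nonlinear switched circuit. The *$\varepsilon$-tube* is the set where $|x_n-x_n^*|\le\varepsilon$ and $|v_n-V_n|\le\varepsilon$ for every $n$.

**Definition 3.** A microgrid with given clocks is **$\varepsilon$-stable** if every motion that stays in the $\varepsilon$-tube for $t\ge0$ is locally exponentially stable. A family of microgrids is **switch-level stable** if there are $\varepsilon,T_0>0$ such that every member is $\varepsilon$-stable for all clocks with $T\le T_0$.

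The tube plays the role of the tested voltage range in [1]. The motion need not be periodic.

**Problem 1.** Given a family of $\Gamma$-certified microgrids, decide whether it is switch-level stable.

We will use one standard perturbation result [15, Ch. II, Thm. 5.4].

**(P)** Let $M(h)=M_0+hM_1+o(h)$, and let $\lambda_0$ be a semisimple eigenvalue of $M_0$ with spectral projection $\Pi$. For every eigenvalue $\lambda_1$ of $\Pi M_1$ on the range of $\Pi$, the matrix $M(h)$ has an eigenvalue $\lambda_0+h\lambda_1+o(h)$.

## III. Switch-Level Stability Certificates

A small change in the duty ratio of a chopping converter injects narrow current pulses, whose harmonics all have about the same size. The resulting voltage re-enters the converter through the rectangular wave $q$, whose $k$th harmonic is of order $1/k$. This feedback path is absent from the averaged model. We first bound its gain and then show that the resulting condition is exact.

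### A. The Harmonic Sum

Fix a unit of time, let $T\le1$, and put $\omega_s=2\pi/T$. Define the frequency bands

$$B_0=\{|\omega|<T^{-1/2}\},\qquad B_k=\{(k-1)\omega_s\le|\omega|<k\omega_s\}\setminus B_0\quad(k\ge1),$$

and set

$$Z_k=\sup_{\omega\in B_k}\|\mathbf Z(j\omega)\|,\qquad S_T=\sum_{k\ge1}\frac{Z_k}{k}.\tag{5}$$

For a signal $g=(g_n)$, let $\|g\|$ be its $L^2(\mathbb R)$ norm, $\|g\|_{-1}$ its $H^{-1}$ norm, and $\|g\|_{B_k}$ the $L^2$ norm of its part in $B_k$. Until the end of Section III-B, $\lesssim$ hides constants that depend only on the library, $\Lambda$ and $\Gamma$.

Fix $t_1\ge2T$. The ticks of converter $n$ divide $[0,t_1]$ into *cells* $J$, at most two of which are incomplete periods. For numbers indexed by the cells of all converters, write $[u]=(T\sum_Ju_J^2)^{1/2}$. Averaging pulses cell by cell is an idea from the theory of pulse-modulated systems [16]. Part (i) below is a form of Gallagher's lemma [17].

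**Lemma 1.** *Let $g$ vanish outside $[0,t_1]$ and satisfy $\int_J|g_n|\le Tu_J$ on every cell.*

*(i) $\|g\|_{B_k}\lesssim[u]$ for all $k\ge0$. This also holds if $g$ is a measure.*

*(ii) If in addition $|\int_Jg_n|\le Ta_J$ on complete cells, then $\|g\|_{-1}+\|g\|_{B_0}\lesssim[a]+T^{1/4}[u]$.*

*Proof.* (i) Two intervals of length $\omega_s$ cover each band, and modulation preserves the hypothesis. It therefore suffices to consider $|\omega|\le\pi/T$. There the transform of $T^{-1}1_{[0,T]}$ has modulus at least $2/\pi$. A window of length $T$ meets at most $\Lambda+2$ cells of each converter, so $\|g*T^{-1}1_{[0,T]}\|\lesssim[u]$. Plancherel's theorem gives (i).

(ii) It suffices to bound $\langle g,\psi\rangle$ when $\|\psi\|\le1$ and $\|\dot\psi\|\le T^{-1/2}$. The Cauchy–Schwarz inequality gives

$$\Big[\int_J|\dot\psi_n|\Big]\le T\|\dot\psi\|,\qquad \Big[\sup_J|\psi_n|\Big]\lesssim\|\psi\|+T\|\dot\psi\|.\tag{6}$$

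A complete cell contributes at most $Ta_J\sup_J|\psi_n|+Tu_J\int_J|\dot\psi_n|$. By (6), these terms sum to $\lesssim[a]+T^{1/2}[u]$. Since $\sum_n\sup|\psi_n|^2\le\|\psi\|\|\dot\psi\|$, the incomplete cells contribute $\lesssim T^{1/4}[u]$. ∎

### B. From the Averaged Model to the Switched Circuit

**Theorem 1.** *Under Assumption 1, for every $\Gamma$ there are $\varepsilon,T_0,S_*>0$ with the following property. A $\Gamma$-certified microgrid with $T\le T_0$ is $\varepsilon$-stable if all its converters are buffered, or if $S_T\le S_*$. The three constants depend only on the library, $\Lambda$ and $\Gamma$.*

*Proof.* Put $S=0$ in the buffered case and $S=S_T\le1$ otherwise. Take two motions, one of them marked by primes, that lie in the $2\varepsilon$-tube on $[0,t_1]$. Let $\xi=x'-x$ and $\nu=v'-v$.

*Step 1: residuals.* Put $\beta'=A_\Delta x'+b_\Delta v'+e_\Delta$. At each converter we have, exactly,

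$$\dot\xi=\bar A\xi+b_D\nu+f,\qquad w'-w=\bar c^\top\xi+\rho,\qquad f=r+(q-D)b_\Delta\nu,$$

where

$$r=(q-D)A_\Delta\xi+(q'-q)\beta'-\beta\kappa^\top\xi,$$
$$\rho=(q-D)c_\Delta^\top\xi+(q'-q)c_\Delta^\top x'-I\kappa^\top\xi .$$

Set $f,r,\rho$ to zero outside $[0,t_1]$, and continue $(\xi,\nu)$ beyond $t_1$ by the linearized averaged equations. Let $(\xi^0,\nu^0)$ be the free response of those equations to the initial difference, and put $E=\|\xi^0\|+\|\nu^0\|$. With $\eta=(s-\bar A)^{-1}f$ and $h=\rho+\bar c^\top\eta$,

$$\nu=\nu^0-\mathbf Zh,\qquad \xi=\xi^0+\eta-(s-\bar A)^{-1}b_D\mathbf Zh.\tag{7}$$

Let $M_J=\sup_J|\xi_n|$, and let $W_J$ be the oscillation of $\xi_n$ on $J$. Put $M=[M_J]$, $W=[W_J]$ and $\Phi=\|f\|_{-1}$. These are finite, and $\|\eta\|\lesssim\Phi$.

On a complete cell, $M_J$ is at most $W_J$ plus the root mean square of $\xi_n$. Each incomplete cell adjoins a complete one. Together with (7), this gives

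$$M\lesssim\|\xi\|+W\lesssim E+\Phi+\|\rho\|_{-1}+W.\tag{8}$$

*Step 2: cancellation in each cell.* The derivative $\dot x$ is bounded in the tube. For small $\varepsilon$ and $T$, the ramp in (2) therefore crosses $d(x)$ once per period, with relative slope at least $1/(2T)$. Hence an interval on which $q'\ne q$ has length $\lesssim T|\xi_n|$, with $\xi_n$ evaluated at its left end.

On a complete cell, the two turn-off times satisfy

$$\hat t'-\hat t=T_n\kappa^\top\big(x'(\hat t')-x(\hat t)\big)=T_n(1+O(T))\,\kappa^\top\xi(\hat t).$$

Moreover, $\int_J(q-D)=O(\varepsilon T)$, $\beta'=\beta+O(\varepsilon)$ and $c_\Delta^\top x'=I+O(\varepsilon)$. So $r$ and $\rho$ satisfy Lemma 1 with $u_J\lesssim M_J$ and $a_J\lesssim(\varepsilon+T)M_J+W_J$. Consequently,

$$\|r\|_{-1}+\|\rho\|_{-1}\lesssim(\varepsilon+T^{1/4})M+W,\qquad \sup_k\|h\|_{B_k}\lesssim M+\Phi.\tag{9}$$

*Step 3: the path through the harmonics.* Consider two kinds of test signal:

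- (a) $g=(q-D)\varphi\,1_{[0,t_1]}$, with $\|\varphi\|_{H^1}\le1$;
- (b) $g_n=\sum_J\alpha_J1_{J'}$, with intervals $J'\subset J$ and $[\alpha]\le1$.

In both cases $\|g\|\le1$. The measure $\dot g$ satisfies Lemma 1(i) with $[u]\lesssim1/T$, where (6) is used for kind (a). Dividing by the frequency gives $\|g\|_{B_k}\lesssim1/k$ for $k\ge1$. Applying Cauchy–Schwarz in each band and using (9),

$$|\langle g,\nu\rangle|\le E+\sum_{k\ge0}Z_k\|g\|_{B_k}\|h\|_{B_k}\lesssim E+(\|g\|_{B_0}+S_T)(M+\Phi).\tag{10}$$

For kind (a), Lemma 1(ii) applies with $[u]\lesssim1$ and $[a]\lesssim\varepsilon+T$. Thus $\|g\|_{B_0}\lesssim\varepsilon+T^{1/4}$. Taking the supremum over $\varphi$ bounds the $H^{-1}$ norm of $(q-D)\nu1_{[0,t_1]}$, and so

$$\Phi+\|\rho\|_{-1}\lesssim E+W+(\varepsilon+T^{1/4}+S)(M+\Phi).\tag{11}$$

Since $b_q$ has at most one jump inside a cell, $W_J\lesssim TM_J+\sup_{J'\subset J}|\int_{J'}\nu_n|$. The bracket norm of the last term is $T\sup|\langle g,\nu\rangle|$, taken over kind (b). Hence (10) gives

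$$W\lesssim T(E+M+\Phi).\tag{12}$$

In the buffered case, (10) is not needed. There $f=r$, $\rho=0$ and $\|\nu\|\lesssim E+\Phi$, which give (11) and (12) directly.

*Step 4: closing the loop.* By (8), (11) and (12),

$$M+\Phi\lesssim E+(\varepsilon+T^{1/4}+S)(M+\Phi).$$

Choose $\varepsilon,T_0,S_*$ small enough to absorb the last term. Then $\|f\|_{-1}+\|\rho\|_{-1}\lesssim E$, independently of $t_1$.

*Step 5: exponential stability.* In this step, $K$ denotes constants that may depend on the microgrid and its clocks. Let $z$ be the difference of the full states. It solves a stable linear system forced by $f$ and $\rho$, so $\int_0^{t_1}|z|^2\le K|z(0)|^2$. The same holds from any starting time.

A unit interval contains boundedly many pulses of $q'-q$. Their length bound from Step 2 and Gronwall's inequality give $|z(t)|\le K|z(t')|$ for $0\le t-t'\le1$. The two estimates imply $|z(t)|\le K|z(t')|$ for all $t\ge t'$, as long as both motions remain in the $2\varepsilon$-tube.

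A motion that starts close enough to a motion in the $\varepsilon$-tube therefore never leaves the larger tube. Finally,

$$(t-t')|z(t)|^2\le K\int_{t'}^t|z|^2\le K|z(t')|^2,$$

so $|z|$ halves in a fixed time. ∎

### C. The Exact High-Frequency Condition

Let $m:[0,\infty)\to(0,\infty)$ be nondecreasing, with $m(\omega)=O(\omega)$ at infinity. Let $\mathcal F_m$ consist of all microgrids from the library whose linearized averaged model is exponentially stable and satisfies $\|\mathbf Z(j\omega)\|\le1/m(|\omega|)$. By (4), this is the kind of bound that a decentralized test supplies.

**Theorem 2.** *Let Assumption 1 hold, and let the library contain a chopping converter. Then $\mathcal F_m$ is switch-level stable if and only if*

$$\int_1^\infty\frac{d\omega}{\omega\,m(\omega)}<\infty.\tag{13}$$

*If (13) fails, then for every sufficiently small $T$ some member has an unstable periodic motion in an $O(T)$-tube. It consists of one converter fed through a passive RLC impedance $Z_g$, and $\sup_\omega|Z_gY_c|$ can be made arbitrarily small.*

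*Proof.* Under (13), $m(\omega)\to\infty$ and

$$S_T\le\frac1{m(T^{-1/2})}+\frac1{m(\omega_s)}+\int_{\omega_s}^\infty\frac{d\omega}{\omega m(\omega)}\longrightarrow0\qquad(T\to0).$$

Theorem 1 then applies with $\Gamma=1/m(0)$. For the converse, suppose that the integral diverges.

*Step 1: the converter on an ideal supply.* Its period map is smooth in $(x,T)$ and equals

$$x+T\big(A_{d(x)}x+b_{d(x)}V+e_{d(x)}\big)+O(T^2).$$

It has a fixed point $x^*+O(T)$, with the stable derivative $\mathrm{Id}+T\bar A+O(T^2)$.

Place the turn-off times of this motion at multiples of $T$. Between them, its variational equations are $\dot\xi=A_q\xi+b_q\nu$ and $\delta w=c_q^\top\xi$. At a turn-off, $\xi$ jumps by $T\tilde\beta\tilde\kappa^\top\xi^-$, and $\delta w$ has an impulse of weight $T\tilde I\tilde\kappa^\top\xi^-$. The quantities $\tilde\beta,\tilde\kappa,\tilde I$ and the duty ratio $\tilde D$ are within $O(T)$ of $\beta,\kappa,I,D$. Let $U$ be the transition matrix, including the jumps.

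Put $\Omega_l=l\omega_s+\omega_0$, and let $(\xi_l,\delta w_l)$ be the steady response to $\nu=e^{j\Omega_lt}$. The harmonic admittance matrix is

$$\mathcal Y_{kl}=\frac1T\int_{\rm period}e^{-j\Omega_kt}\delta w_l\,dt=p_l+E_{kl}.$$

Here $p_l=\tilde I\tilde\kappa^\top\xi_l(0^-)$ comes from the impulse, and $E_{kl}$ comes from $c_q^\top\xi_l$. In estimates involving $k$ and $l$, constants may depend on $T$.

The kernel $t'\mapsto U(t,t')b_{q(t')}1_{t'<t}$ has uniformly bounded variation, so $\sup_t|\xi_l|=O(1/l)$. On each interval of constant $q$, and for large $l$, the response $\xi_l$ is therefore $(j\Omega_l-A_q)^{-1}b_qe^{j\Omega_lt}$ plus a homogeneous solution of size $O(1/l)$. Integration gives

$$|E_{kl}|=O\Big(\frac1{kl}+\frac1{l(1+|k-l|)}\Big).\tag{14}$$

Next, $p_l=\int_0^\infty g(t)e^{-j\Omega_lt}dt$, where $g(t)=\tilde I\tilde\kappa^\top U(0^-,-t)b_{q(-t)}$. This function and its piecewise derivatives decay exponentially. It jumps only at $iT$ and $(i+\tilde D)T$, for integers $i\ge0$. Two integrations by parts give

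$$p_l=\frac{h_1+h_2e^{-2\pi jl\tilde D}}{2\pi jl}+O(l^{-2}),\tag{15}$$

where $h_2$ is independent of $l$ and, with $g(0^-)=0$,

$$h_1=T\sum_{i\ge0}\big(g(iT^+)-g(iT^-)\big)e^{-j\omega_0iT}.$$

For $i\ge1$, the jump equals $I\kappa^\top e^{\bar AiT}b_\Delta+O(Te^{-ciT})$ for some $c>0$, uniformly in small $T$. Thus $h_1\to IH(j\omega_0)$ as $T\to0$. By (3), we may fix any $T$ so small that $\operatorname{Im}h_1<0$ and $|\omega_0|T<\pi$.

*Step 2: choice of harmonics.* Let $R_l=a/m(\Omega_l+1)$ for a small $a>0$. Then $\sum R_l/l=\infty$. For large $K_0$, let $K$ be the first index with

$$\Sigma:=\sum_{l=K_0}^K\frac{R_l}{l}\ge\frac{8\pi}{|\operatorname{Im}h_1|}.$$

The sum $\Sigma$ stays bounded as $K_0\to\infty$. On the indices $K_0,\dots,K$, the matrix $(\mathcal Y_{kl}R_l)$ is the sum of the rank-one matrix $P=(p_lR_l)$ and the matrix $(E_{kl}R_l)$. In the maximum row-sum norm, $P$ is bounded by (15). The second matrix is $O(K_0^{-1/2})$ by (14) and Cauchy–Schwarz.

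Let $\mu=\sum p_lR_l$ be the trace of $P$. Since $R_l/l$ decreases and $0<\tilde D<1$, summation by parts in (15) gives $\mu=h_1\Sigma/(2\pi j)+o(1)$. So $\operatorname{Re}\mu\le-3$ for large $K_0$. The resolvent

$$(\lambda-P)^{-1}=\lambda^{-1}\big(\mathrm{Id}+P/(\lambda-\mu)\big)$$

is uniformly bounded on $|\lambda-\mu|=1$. For large $K_0$, the matrix $(\mathcal Y_{kl}R_l)$ therefore has an eigenvalue $\lambda$ inside this circle, and $\operatorname{Re}\lambda\le-2$.

*Step 3: the source circuit.* Feed the converter from the voltage $V$ through a chain of parallel RLC tanks, indexed by $K_0\le k\le K$:

$$v=V+\sum_k\nu_k,\qquad \dot\nu_k=\Omega_ku_k-2\sigma(\nu_k+R_kw),\qquad \dot u_k=-\Omega_k\nu_k .$$

Its impedance is $Z_g=\sum_k2\sigma R_ks/(s^2+2\sigma s+\Omega_k^2)$. On the imaginary axis, term $k$ has modulus at most $R_k$. It is $O(\sigma/(1+|\omega|))$ when $|\omega|$ is at least $1$ away from $\Omega_k$. Hence $|Z_g|\le2a/m(|\omega|)$ for small $\sigma$. For small $a$, the small-gain theorem puts the microgrid in $\mathcal F_m$, and $|Z_gY_c|=O(a)$.

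At $\sigma=0$ the tanks are autonomous. The motion of Step 1, with the tanks at rest, has the stable multipliers of the converter and the semisimple multipliers $e^{\pm j\omega_0T}$. None equals $1$, so the periodic motion persists for small $\sigma$.

The right eigenvectors for $e^{j\omega_0T}$ are given by the solutions $(\xi_l,\nu_l=e^{j\Omega_lt})$. The dual left eigenvectors are the functionals $a_k=(\nu_k-ju_k)/2$, which obey

$$\dot a_k=j\Omega_ka_k-\sigma(\nu_k+R_kw).$$

Integrating over a period shows that the matrix in (P) is $-Te^{j\omega_0T}(\delta_{kl}+R_k\mathcal Y_{kl})$. The matrices $(R_k\mathcal Y_{kl})$ and $(\mathcal Y_{kl}R_l)$ are similar. There is thus a multiplier

$$e^{j\omega_0T}\big(1-\sigma T(1+\lambda)+o(\sigma)\big),$$

whose modulus exceeds $1$ for small $\sigma>0$. ∎

Combining (4) with the first part of this proof gives a decentralized certificate.

> **Corollary 1.** *Under Assumption 1, consider $\Gamma$-certified microgrids with a converter and a capacitor at every bus. Suppose that for each large $\omega$, one rotation satisfies the hypotheses of (4) with margin $m(\omega)$. If $m$ is nondecreasing and satisfies (13), the family is switch-level stable, whatever its topologies and sizes.*

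## IV. Stability of Microgrids with RL Lines

We now use only the elements of [1]. In an *RL microgrid*, each of $N$ buses carries a converter and an ideal capacitor. The buses are joined to each other and to ideal sources by lines of admittance $g/(1+s\tau)$, with $\tau>0$ fixed and $g>0$ arbitrary.

The tanks of Theorem 2 are not available in this model, so the topology itself must create the resonances. It must also keep the steady ripple from exciting them.

### A. A Resonant Topology

Index the buses by $\mathbb Z_N$, and put $\chi_l(n)=e^{-2\pi jln/N}$. For $N>2K$, call a real positive definite circulant $\Theta$ **$K$-tuned** if:

- $\Theta^2-\mathrm{Id}$ is the Laplacian of a complete graph with positive weights;
- its eigenvalue $\Theta_l$ on $\chi_l$ equals $|l|+1$ for $|l|<K$, and is not an integer for any other residue $l$.

**Lemma 2.** *A $K$-tuned matrix exists whenever $N\ge3K^3$.*

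*Proof.* Symmetric weights $g_r$ between buses $n$ and $n+r$ give the Laplacian eigenvalues $\psi_l=\sum_{r\ne0}g_r(1-\cos(2\pi lr/N))$. Start with

$$g_r=\frac1{N\sin^2(\pi r/N)}+\frac{N^2}{4\pi^2}1_{r=\pm1}\ \ge\ \frac1N .$$

Parseval's identity gives $\sum_{r\ne0}\sin^2(\pi lr/N)/\sin^2(\pi r/N)=|l|(N-|l|)$. So, for $|l|<K$,

$$\psi_l=2|l|-\frac{2l^2}N+\frac{N^2}{\pi^2}\sin^2\frac{\pi l}N=l^2+2|l|-\eta_l,\qquad 0\le\eta_l\le\frac{3l^2}N .$$

In particular, $\eta_0=0$ and $\sum_{|l|<K}\eta_l\le2/3$.

For the other residues, choose small numbers $\eta_l=\eta_{-l}$ such that $1+\psi_l+\eta_l$ is not the square of an integer and $\sum_l|\eta_l|<1$. Subtract $N^{-1}\sum_l\eta_l\cos(2\pi lr/N)$ from $g_r$. The weights stay positive, and each $\psi_l$ increases by $\eta_l$. ∎

Fix a chopping converter. Put $F(s)=c_\Delta^\top(s-\bar A)^{-1}b_\Delta$ and

$$Q_k=\frac{1-e^{-2\pi jkD}}{2\pi jk},\qquad \Psi_K(s)=IH(s)\sum_{k=1}^KQ_k+F(s)\sum_{k=1}^K|Q_k|^2 .$$

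**Lemma 3.** *Suppose that a $K$-tuned matrix of size $N$ exists, that $ND\notin\mathbb Z$, and that*

$$C/\tau+\operatorname{Re}\Psi_K(j\omega)<0\quad\text{for some real }\omega.\tag{16}$$

*Then for every sufficiently small $T$ there is an RL microgrid of $N$ copies of the converter, each with capacitor $C$, that has an unstable $T$-periodic motion in an $O(T)$-tube. Its linearized averaged model is exponentially stable, and the least eigenvalue of $\mathbf Y(0)$ tends to infinity as $T\to0$.*

*Proof.* The real part of $2Cs+C/\tau+\Psi_K(s)$ is negative at $j\omega$ and positive far to its right. Hence there are $s_0$ with $\operatorname{Re}s_0>0$ and a real $\omega_d$ such that

$$2C(s_0-j\omega_d)+C/\tau+\Psi_K(s_0)=0.\tag{17}$$

*Step 1: the circuit.* Let $\Omega=\omega_s\Theta+\omega_d\mathrm{Id}$ and $\mathbf G=\tau C\Omega^2$. For small $T$, this circulant has negative off-diagonal entries and a positive row sum $g_0$. It is thus the conductance matrix of lines that join the buses to each other and to one source.

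Give the source the voltage $V+\bar w/g_0$, where $\bar w=c_D^\top x^*$. The averaged equilibrium then has every bus at $V$. Give clock $n$ the period $T$ and the phase $n/N$.

The eigenvalues $\lambda$ of $\mathbf G$ tend to infinity, and $\mathbf Y(0)=\mathbf G+Y_c(0)\mathrm{Id}$. Apart from loop currents, which decay at rate $1/\tau$, the averaged modes are the roots of

$$\det(s-\bar A)\,\big[(1+s\tau)(Cs+Y_c(s))+\lambda\big].$$

As $\lambda\to\infty$, two roots have real parts tending to $-1/(2\tau)$, and the others tend to the spectrum of $\bar A$. This proves the claims about the averaged model.

Let $y$ be the vector of net line currents into the buses. Put $\nu=v-V$ and $u=\Omega^{-1}(y-\bar w)/C$. In the time $\theta=t/T$,

$$\begin{aligned}dx_n/d\theta&=T\big(A_{q_n}x_n+b_{q_n}(V+\nu_n)+e_{q_n}\big),\\ d\nu/d\theta&=2\pi\Theta u+T\big(\omega_du-(w-\bar w)/C\big),\\ du/d\theta&=-2\pi\Theta\nu-T(\omega_d\nu+u/\tau).\end{aligned}\tag{18}$$

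The individual line currents are stable linear filters of $\nu$, so it suffices to study (18). Write it as $dz/d\theta=\mathcal Jz+T\mathcal G(\theta,z)$, with $z=(x-x^*,\nu,u)$.

Let $\mathcal P_T$ be the flow from $\theta=0$ to $1/N$, followed by the shift $z_n\leftarrow z_{n+1}$. By symmetry, $\mathcal P_T^N$ is the period map. Since $ND\notin\mathbb Z$, this time interval contains exactly one turn-off, which is interior and transversal. So $\mathcal P_T(z)$ is smooth near $(z,T)=(0,0)$, and

$$\mathcal P_T(z)=M_0\big(z+T\mathcal R(z,T)\big),\qquad \mathcal R(z,0)=\int_0^{1/N}e^{-\mathcal J\theta}\mathcal G(\theta,e^{\mathcal J\theta}z)\,d\theta .\tag{19}$$

The matrix $M_0$ is orthogonal. It multiplies $x$-components proportional to $\chi_l$ by $e^{-2\pi jl/N}$. It multiplies $(\nu,u)=(1,\pm j)\chi_l$ by $e^{2\pi j(\pm\Theta_l-l)/N}$.

*Step 2: a motion with small ripple.* For $|l|<K$, the number $\pm\Theta_l-l$ is an odd integer of modulus less than $N$. For other $l$, it is not an integer. Hence $\ker(M_0-\mathrm{Id})$ consists of the uniform $x$-vectors. Let $\Pi_1$ be the orthogonal projection onto it.

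For $T\ne0$, the fixed-point equations are

$$(\mathrm{Id}-\Pi_1)(\mathcal P_T(z)-z)=0,\qquad \Pi_1\mathcal R(z,T)=0.$$

The local phases $\vartheta=\operatorname{frac}(\theta-n/N)$ of the $N$ converters tile one period. On uniform $x$-vectors, $N\Pi_1\mathcal R(z,0)$ is therefore the averaged vector field of the converter. So at $T=0$ the equations hold at $z=0$. Their Jacobian is block triangular, with the invertible diagonal blocks $(M_0-\mathrm{Id})|_{\ker\Pi_1}$ and $\bar A/N$. The implicit function theorem gives a fixed point $z_T=O(T)$.

*Step 3: instability.* Let $\zeta=e^{2\pi j/N}$. Since $N>2K$, the congruence $\pm\Theta_l-l\equiv1\pmod N$ holds only for the plus sign and $0\le l<K$. The $\zeta$-eigenspace of $M_0$ thus consists of the vectors

$$\delta x=\xi\chi_{-1},\qquad(\delta\nu,\delta u)=\sum_{k=1}^Ka_k(1,j)\chi_{k-1}.$$

Under $e^{\mathcal J\theta}$ they become

$$\delta x_n=\zeta^n\xi,\qquad\delta\nu_n=\zeta^n\sum_ka_ke^{2\pi jk\vartheta},\qquad\delta u=j\,\delta\nu .$$

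Insert these into the derivative of $N\mathcal R(\cdot,0)$ at $0$, and project back onto the eigenspace. The sum over buses and the integral in (19) combine into one integral over $0\le\vartheta\le1$. The variation of $q$ is an impulse at $\vartheta=D$ of weight $\kappa^\top\xi$. The projection onto $(1,j)$ is $(\nu-ju)/2$. The resulting eigenvalue problem is

$$s\xi=\bar A\xi+b_\Delta\sum_k\bar Q_ka_k,$$
$$sa_k=\Big(j\omega_d-\frac1{2\tau}\Big)a_k-\frac1{2C}\big(Q_kc_\Delta^\top+Ie^{-2\pi jkD}\kappa^\top\big)\xi .$$

Take $s=s_0$ and $\xi=(s_0-\bar A)^{-1}b_\Delta$, and solve the second equation for $a_k$. Since $\bar Q_ke^{-2\pi jkD}=Q_k$, equation (17) gives $\sum\bar Q_ka_k=1$. The first equation therefore holds as well.

By (19), $D\mathcal P_T(z_T)=M_0(\mathrm{Id}+TD_z\mathcal R(0,0))+O(T^2)$. By (P), it has an eigenvalue $\zeta(1+Ts_0/N+o(T))$, which lies outside the unit circle. ∎

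### B. Which Libraries Are Plug-and-Play

Attach a capacitance $C>0$ to each library member, keeping the library compact. At nominal gain, the phase condition of [1] requires that for each $\omega>0$ some $\phi$ satisfy

$$\operatorname{Re}\frac{e^{j\phi}}{1+j\omega\tau}>0,\qquad\operatorname{Re}\{e^{j\phi}(j\omega C+Y_c(j\omega))\}>0\ \text{ for all members}.\tag{20}$$

For $\delta>0$, let $\mathcal N_\delta$ consist of the RL microgrids whose linearized averaged model is exponentially stable and satisfies $\mathbf Y(0)\succeq\delta\,\mathrm{Id}$. The first property is the conclusion of the test in [1]. The second is a quantitative form of its assumption that the system is far from voltage collapse.

**Theorem 3.** *Let Assumption 1 and (20) hold, and let every converter be buffered or chopping. Then $\mathcal N_\delta$ is switch-level stable if and only if no converter is chopping.*

*Proof.* We first bound $\mathbf Z$ uniformly over $\mathcal N_\delta$.

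- For small $\omega$, the Hermitian part of $\mathbf Y(j\omega)$ is $\mathbf Y(0)/(1+\omega^2\tau^2)+O(\omega)$, uniformly over the family. It is thus at least $\delta/2$.
- For large $\omega$, take $\phi=\arg(1-j/(\omega\tau))$. The rotated line admittances are imaginary, and the rotated bus admittances have real part $C/\tau+O(1/\omega)$. So (4) applies.
- On the remaining compact interval, (20), compactness and (4) give a uniform bound.

If all converters are buffered, Theorem 1 now applies.

If some converter is chopping, note that $\sum_{k\le K}Q_k=(\log K)/(2\pi j)+O(1)$ and $\sum|Q_k|^2\le1$. By (3),

$$\operatorname{Re}\Psi_K(j\omega_0)=-\frac{\gamma}{2\pi}\log K+O(1).\tag{21}$$

So (16) holds for large $K$, whatever $C$ is. Of two consecutive integers $N$, at least one has $ND\notin\mathbb Z$. Lemmas 2 and 3 then supply a counterexample in $\mathcal N_\delta$ for every $\varepsilon$ and every sufficiently small $T$. ∎

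### C. The Effect of Network Size

**Theorem 4.** *Under Assumption 1, fix $\tau$ and $\Gamma$. Consider RL microgrids with $N\ge3$ buses and the same capacitor $C$ at each bus.*

*(a) There are $c_+,\varepsilon,T_0>0$, independent of $N$ and $C$, such that every $\Gamma$-certified microgrid with $C\ge c_+\tau\log N$ is $\varepsilon$-stable for $T\le T_0$.*

*(b) For each chopping converter there are $c_0$ and $C_0$, independent of $N$, with the following property. If $ND\notin\mathbb Z$ and*

$$C_0\le C\le\tau\Big(\frac{\gamma}{6\pi}\log N-c_0\Big),$$

*then for every sufficiently small $T$, some $\Gamma$-certified microgrid has an unstable periodic motion in an $O(T)$-tube.*

*Proof.* (a) Write the eigenvalues of the conductance matrix $\mathbf G$ as $\tau C\Omega_i^2$, with $\Omega_i\ge0$. The grid impedance $\mathbf Z_g=(Cs+\mathbf G/(1+s\tau))^{-1}$ is a normal matrix. For $\omega\tau\ge1$,

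$$\Big|j\omega C+\frac{\tau C\Omega_i^2}{1+j\omega\tau}\Big|\ge\frac C{\sqrt2}\max\Big\{\frac1\tau,\ |\omega-\Omega_i|\Big\}.\tag{22}$$

Outside $B_0$ we have $Y_c=O(T^{1/2})$. So for $C\ge\tau$ and small $T$, the bound $\|\mathbf Z\|\le2\|\mathbf Z_g\|$ holds there. In particular, $Z_k\le3\tau/C$ for $k\ge1$.

For an integer $p\ge1$, at most $4pN$ bands come within $p\omega_s$ of one of the $N$ numbers $\Omega_i$. All other bands have $Z_k\le3\tau/(Cp)$, since $\omega_s\tau\ge1$. The $i$th largest $Z_k$ is therefore at most $(3\tau/C)\min\{1,8N/i\}$. By rearrangement,

$$S_T\le\frac{3\tau}C\,(2+\log8N).$$

Theorem 1 applies once $c_+$ is large. Its constants do not depend on $C$, because the capacitors belong to the grid.

(b) Apply (21) and Lemmas 2 and 3 with $K=\lfloor(N/3)^{1/3}\rfloor$. In the resulting circuit, all eigenvalues of $\mathbf G$ exceed $2C/\tau$ for small $T$. The bound $\|\mathbf Z_g\|\le\sqrt2\tau/C$ from (22) then holds for $\omega\tau\le1$ as well. For large $C_0$, it follows that $\|\mathbf Z\|\le3\tau/C\le\Gamma$. ∎

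### D. A Five-Converter Example

Small networks can already be affected. Take the buck load of Section II-A, with power $P=DVI$ and any integral controller that makes $\bar A$ Hurwitz. Then $H(0)=-1/V$. Also $F(0)=0$, because regulation fixes the steady inductor current. At $\omega=0$, condition (16) reads

$$C<\frac{\tau P}{V^2}\sum_{k=1}^K\frac{\sin2\pi kD}{2\pi kD}.$$

Let $D=0.1$, $K=2$ and $N=5$. Tuning imposes one linear equation on two positive weights, and a generic solution is $2$-tuned. Hence five converters can be destabilized, at any sufficiently high switching frequency, whenever $C<1.69\,\tau P/V^2$. The rule for ideal constant power loads [3] asks only for $C>\tau P/V^2$.

## V. Consequences for Microgrid Design

For a uniformly certified family satisfying Assumption 1, there are three ways to carry the certificate over to the switched circuit.

1. **Buffer the port.** With an inductor between every switch and its bus, no further frequency-domain test is needed. The inductor must be included in the admittance that is certified.
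2. **Specify high-frequency loss.** For example, model eddy losses by a resistor across the line inductance. The admittance becomes $g(1+s\tau')/(1+s\tau)$, with fixed $0<\tau'<\tau$. Its phase lies in $[-\vartheta_0,0]$ for some $\vartheta_0<\pi/2$. The rotation $\phi=\vartheta_0-\pi/2$ gives a margin proportional to $\omega$ at high frequency, so Corollary 1 applies.
3. **Limit the size.** In the ideal RL model with equal capacitors, a capacitance of order $\tau\log N$ suffices.

In the ideal RL model, lowering the controller gain does not remove the obstruction. A regulated buck load is chopping at every positive stabilizing gain.

## VI. Discussion

The approach has the following advantages:

- It uses only stability of the averaged model and bounds on its impedance, regardless of how these were certified.
- It treats the nonlinear switched circuit, with no truncation of harmonics and no common clock period.
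- Condition (13) is exact, and the order $\log N$ is attained.

Its limitations are as follows:

- The positive results are local. They apply to motions that meet the ripple bound, and do not assert that every network has such a motion.
- The constants $\varepsilon$, $T_0$ and $S_*$ have not been optimized, and the leading constant in Theorem 4 is not determined.
- The counterexamples depend on $T$ and use tuned, lightly damped resonances. They show what a certificate cannot guarantee. They do not show that typical installations, or the test systems of [1], are unstable.
- The model excludes multiple switching functions, discontinuous conduction, unfiltered feedforward of the port voltage, and converters that are not stable on an ideal supply. Theorem 3 does not classify converters that are neither buffered nor chopping, such as an open-loop buck converter.

## VII. Conclusion

Averaging is valid for each fixed microgrid, but it need not be valid uniformly over the microgrids that a plug-and-play standard admits. For the converters and small-ripple motions studied here, buffered ports always preserve a uniform averaged certificate. With chopped ports, a monotone impedance bound preserves it exactly when (13) holds. The model with RL lines and ideal capacitors lacks the required damping, and its worst-case capacitance grows logarithmically with network size.
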